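# OPTIMAL SHAPE OF A COLUMN WHOSE AXIAL LOAD DISTRIBUTION IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract**—A clamped–free column of given volume, whose moment of inertia is proportional to the $n$th power of its area ($n\ge1$), must be shaped before the distribution of a compressive dead load is known. Its buckling load is compared with that of the optimal column for the load which actually occurs. Without thickness constraints, the least favourable loads may be sought among single forces for rigid clamping and among pairs of forces for elastic clamping. For a homogeneous, rigidly clamped column loaded anywhere above a fraction $\varepsilon$ of its length, the largest fraction of the optimal load that can be guaranteed is $[c_n\ln(1/\varepsilon)+d_n+o(1)]^{-n}$ as $\varepsilon\to0$. Here $c_n$ is given by a Bessel zero and $d_n$ lies between explicit bounds. The best shape is unique and approaches a hyperbola. Up to a bounded term, elastic clamping and a maximum thickness change only the argument of the logarithm. If the comparison is made with the uniform column instead, the best homogeneous, rigidly clamped design is the classical optimum for an end load.

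## 1. INTRODUCTION

We ask how well a single column can stand in for all the columns that are optimal for the various distributions of an axial load. The column is clamped at one end, rigidly or elastically, and free at the other. Its shape is chosen first, and the load is distributed afterwards in the least favourable way. In the first problem its buckling load is measured against that of the best column of equal volume for that load. In the second it is measured against that of the uniform column. The loads are compressive and independent of the design, the theory is linear, and no minimum thickness is prescribed.

Mathematically, we maximize the infimum of a ratio of two lowest eigenvalues over all non-increasing weight functions. In the first problem the denominator is itself the value of an isoperimetric problem, for which no general closed formula is available.

The strongest column under an end load was found by Clausen, Keller [1], and Tadjbakhsh and Keller [2]; see also [3, 4], and [5] for related eigenvalue estimates. Columns under their own weight are treated in [6–8]. Adali [9] allowed an arbitrary prescribed load, a variable Young's modulus and elastic clamping. He solved the case $n=1$ explicitly and computed optimal shapes and their gains for several loads. His designs depend on the load, and this prompts our question.

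Design against several or uncertain buckling loads has been studied in [10–12], where performance is judged by the absolute load carried. The reduction to extreme loads then rests on the convexity of the stability domain, as expressed by Dunkerley's theorem [13]. Our criterion is known in operations research as relative regret [14]. For this criterion Dunkerley's theorem is not enough, because the competitor changes with the load. To our knowledge neither of our problems has been considered before.

Section 2 states the problems. In Section 3 we show that optimal rigidly clamped columns satisfy Dunkerley's inequality *in reverse*, identify the least favourable loads, and obtain the optimality condition. Section 4 treats homogeneous columns. It ends with an explicit isoperimetric inequality which extends that of [1, 2] to arbitrary compressive loads.

## 2. FORMULATION OF THE PROBLEM

We use the dimensionless variables of [9]. The clamped end is $x=0$ and the free end is $x=1$. The bending stiffness is $ea^n$, where $a$ is the area and $n\ge1$. The modulus $e$ is measurable and lies between positive constants. The flexibility of the support is $\beta\ge0$.

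*Definition.* A *column* is an integrable function $a\ge0$. The class $\mathscr A$ consists of the columns with $\int_0^1a\,dx=1$, and $\mathscr A_+$ consists of those members of $\mathscr A$ that are bounded away from zero.

*Definition.* A *load* is a finite positive measure $\mu\ne0$ on $(0,1]$. Its axial force is $N(x)=\mu([x,1])$, and $\tau$ is the highest point of its support. A unit force at height $t$ is written $\delta_t$.

The slope $\theta$ and the bending moment $M$ satisfy

$$M=ea^n\theta',\qquad M'=-\lambda N\theta,\qquad \theta(0)=\beta M(0),\qquad M(1)=0.$$

We define the buckling load factor by either of the Rayleigh principles

$$\frac1{\lambda(a,\mu)}=\sup\left\{\int_0^1N\theta^2dx:\ \frac{\theta(0)^2}{\beta}+\int_0^1ea^n\theta'^2dx\le1\right\},\tag{2.1}$$

$$\frac1{\lambda(a,\mu)}=\sup\left\{\beta M(0)^2+\int_0^1\frac{M^2}{ea^n}dx:\ M(x)=\int_x^1Nf\,d\xi,\ \int_0^1Nf^2dx\le1\right\}.\tag{2.2}$$

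Here $\theta$ is absolutely continuous, $\theta(0)=0$ if $\beta=0$, and $0/0=0$.

The two definitions agree. If $a>0$ almost everywhere on $(0,\tau)$, put $dm=\beta\delta_0+dx/(ea^n)$ on $[0,\tau)$ and $Hg(x)=\int_{[0,x]}g\,dm$. The suprema are then the squared norms of $H:L^2(m)\to L^2(N\,dx)$ and of its adjoint. Otherwise both are infinite.

The optimal load factor is

$$\Lambda(\mu)=\sup_{a\in\mathscr A}\lambda(a,\mu).$$

It is finite by (2.2) and Hölder's inequality

$$\int_0^1\frac{S}{ea^n}dx\ge\left(\int_0^1(S/e)^{1/(n+1)}dx\right)^{n+1},\qquad a\in\mathscr A.\tag{2.3}$$

Here $S\ge0$ is continuous and not identically zero, and equality requires $ea^{n+1}$ to be proportional to $S$.

Let $T\subset(0,1]$ be a non-empty compact set, the part of the column where loads may act.

**Problem I.** Determine $a\in\mathscr A$ maximizing

$$\eta(a)=\inf\{\lambda(a,\mu)/\Lambda(\mu):\ \mu\text{ a load on }T\},$$

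and find $\eta^*=\sup_{\mathscr A}\eta$.

**Problem II.** Determine $a\in\mathscr A$ maximizing $\inf_\mu\lambda(a,\mu)/\lambda(1,\mu)$, where $\mu$ ranges over all loads.

Lower bounds on $\lambda$ will come from the classical Schur test.

**Lemma 2.1.** Let $P>0$. Suppose that $\theta$ and $M>0$ are finite on $[0,\tau)$ and satisfy there

$$\theta(x)\ge\beta M(0)+\int_0^x\frac{M}{ea^n}d\xi,\qquad M(x)\ge P\int_x^\tau N\theta\,d\xi .$$

Then $\lambda(a,\mu)\ge P$.

*Proof.* Schwarz's inequality gives $(Hg)^2(x)\le\theta(x)\int_{[0,x]}g^2M^{-1}dm$. Integrating against $N\,dx$ and changing the order of integration, we obtain $\int N(Hg)^2dx\le P^{-1}\int g^2dm$. ∎

We recall the optimum $a_K$ for an end load when $e=1$ and $\beta=0$ [1–3]. With $I_n=\int_0^{\pi/2}\cos^ns\,ds$ and $0\le\psi\le\pi/2$, it is given by

$$x=\frac1{I_n}\int_0^\psi\cos^ns\,ds,\qquad a_K=\frac{n+2}{n+1}\cos^2\psi,\qquad K_n=(n+1)\Big(\frac{n+2}{n+1}\Big)^nI_n^2 .\tag{2.4}$$

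The function $M_K=a_K^{(n+1)/2}$ satisfies $M_K''=-K_nM_K/a_K^n$ and $M_K'(0)=M_K(1)=0$, so that $\int M_K'^2dx=K_n$. By Lemma 2.1 and (2.3), $a_K$ is the unique optimum and $\Lambda(\delta_1)=K_n$. Its gain over the uniform column is $\kappa_n=4K_n/\pi^2$.

In the same case, the volume-preserving rescaling $a_\sigma(x)=\sigma^{-1}a(x/\sigma)$ gives

$$\lambda(a_\sigma,\delta_{\sigma t})=\sigma^{-n-2}\lambda(a,\delta_t),\qquad \Lambda(\delta_t)=K_nt^{-n-2}.\tag{2.5}$$

## 3. OPTIMALITY CONDITIONS

We first determine how $\Lambda$ depends on the load. For $b\in\mathscr A_+$ let

$$\varphi(x)=\int_0^x(eb^{n-1})^{-1/2}d\xi,\qquad G(b,\mu)=\int_0^1N\begin{pmatrix}\beta&\sqrt\beta\,\varphi\\ \sqrt\beta\,\varphi&\varphi^2\end{pmatrix}dx,$$

and let $\rho(b,\mu)$ be the larger eigenvalue of $G(b,\mu)$. The matrix $G$ is linear in $\mu$.

**Theorem 3.1.** For every load,

$$1/\Lambda(\mu)=\inf_{b\in\mathscr A_+}\rho(b,\mu).\tag{3.1}$$

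For $n=1$ this is the explicit solution of [9, Section 4]. The passage to general $n$ is suggested by the observation made there that optimizing the modulus as well as the area raises $n$ by one.

*Proof.* Fix $b$, and let $v$ be a unit eigenvector for $\rho$ with $v_1\ge0$ and $v_2>0$. The function $\theta=\sqrt\beta\,v_1+v_2\varphi$ is admissible in (2.1) for the column $b$, and $\int N\theta^2dx=\rho$. Hence $1/\lambda(b,\mu)\ge\rho$. Since $\lambda((1-s)a+s,\mu)\ge(1-s)^n\lambda(a,\mu)$ for $0<s<1$, the supremum defining $\Lambda$ may be taken over $\mathscr A_+$. Thus $1/\Lambda\ge\inf\rho$.

For the converse put $M=\rho^{-1}\int_x^1N\theta\,d\xi$. The two components of $Gv=\rho v$ give

$$\beta M(0)=\theta(0),\qquad \int_0^1M\varphi'dx=v_2 .$$

Therefore $b_1=M\varphi'/v_2$ belongs to $\mathscr A$, and $eb^{n-1}b_1\theta'=M$. The column $a=(b_1+(n-1)b)/n$ also belongs to $\mathscr A$. The inequality of arithmetic and geometric means gives $a^n\ge b^{n-1}b_1$, so $M/(ea^n)\le\theta'$. Lemma 2.1 now yields $\lambda(a,\mu)\ge1/\rho$. ∎

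For a fixed column, (2.1) implies Dunkerley's inequality

$$\frac1{\lambda(a,\mu)}\le\int\frac{d\mu(t)}{\lambda(a,\delta_t)} .\tag{3.2}$$

Optimization reverses it.

**Theorem 3.2.** If $\beta=0$, then

$$\frac1{\Lambda(\mu_1+\mu_2)}\ge\frac1{\Lambda(\mu_1)}+\frac1{\Lambda(\mu_2)},\qquad \frac1{\Lambda(\mu)}\ge\int\frac{d\mu(t)}{\Lambda(\delta_t)}.\tag{3.3}$$

Equality holds when $n=1$.

*Proof.* Now $\rho(b,\mu)=\int N\varphi^2dx=\int\rho(b,\delta_t)\,d\mu(t)$ is linear in $\mu$. Bound each term from below by (3.1) and then take the infimum over $b$. When $n=1$, $\rho$ does not depend on $b$. ∎

We next identify the least favourable loads.

**Theorem 3.3.** For every column $a$, the infimum defining $\eta(a)$ is unchanged if $\mu$ is restricted

(i) to single forces on $T$, when $\beta=0$;

(ii) to sums of at most two forces on $T$, when $\beta>0$.

*Proof.* (i) Suppose that $\lambda(a,\delta_t)\ge s\Lambda(\delta_t)$ on $T$, with $s>0$. Then (3.2) and (3.3) give $\lambda(a,\mu)\ge s\Lambda(\mu)$ for every load on $T$.

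(ii) Fix a load $\mu$ on $T$, a column $b\in\mathscr A_+$, and a function $\theta$ admissible in (2.1) for $a$, with $\int N\theta^2dx>0$. Let $v$ be the positive eigenvector of $G(b,\mu)$. The map

$$t\mapsto\Big(G(b,\delta_t)v,\ \int_0^t\theta^2dx\Big)\in\mathbb R^3$$

is continuous. By Carathéodory's theorem, some finitely supported load on $T$ gives it the same integral as $\mu$ does.

Consider the loads $\mu'$ on this finite support that satisfy the two linear equations $G(b,\mu')v=\rho(b,\mu)v$. They form a non-empty polytope, which is bounded because all the coefficients are positive. The linear function $\int N_{\mu'}\theta^2dx$ is largest at a vertex $\mu'$, and a vertex has at most two non-zero forces. Thus

$$1/\lambda(a,\mu')\ge\int N_{\mu'}\theta^2dx\ge\int N\theta^2dx .$$

A positive eigenvector of a matrix with positive entries belongs to its largest eigenvalue. Hence $\rho(b,\mu')=\rho(b,\mu)$, and (3.1) gives

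$$\frac{\lambda(a,\mu')}{\Lambda(\mu')}\le\frac{\rho(b,\mu)}{\int N\theta^2dx}.$$

The infimum of the right side over $b$ and $\theta$ is $\lambda(a,\mu)/\Lambda(\mu)$. ∎

We note that two forces can be necessary. Let $n=1$, $e=1$, $\beta>0$ and $T=\{t_1,t_2\}$ with $t_1<t_2$, and write $\rho_i=1/\Lambda(\delta_{t_i})$. In this case

$$G(b,\delta_t)=t\begin{pmatrix}\beta&\sqrt\beta\,t/2\\ \sqrt\beta\,t/2&t^2/3\end{pmatrix}.$$

The leading eigenvectors for $t_1$ and $t_2$ differ, so $1/\Lambda(\delta_{t_1}+\delta_{t_2})<\rho_1+\rho_2$. Also $t_1/\rho_1>t_2/\rho_2$, so some $x_1\in(0,t_1)$ satisfies $(t_1-x_1)/\rho_1=(t_2-x_1)/\rho_2$. Let $a\in\mathscr A$ equal $s^2$ on $[x_1,x_1+s]$ and be constant elsewhere. By (2.2), $s/\lambda(a,\mu)\to\int(t-x_1)\,d\mu$ as $s\to0$. For small $s$ the pair of forces is therefore strictly less favourable than either force alone.

To state the optimality condition for $\beta=0$, let $\mathscr M$ be the class of non-increasing absolutely continuous functions $M$ such that, for some $t\in T$,

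$$M=0\ \text{ on }[t,1],\qquad \int_0^1M'^2dx\le\Lambda(\delta_t).$$

Since $\Lambda(\delta_t)\le\Lambda(\delta_{\min T})$, this class is bounded and equicontinuous. The closed convex hull $\mathscr S$ of $\{M^2:M\in\mathscr M\}$ in $C[0,1]$ is therefore compact.

**Theorem 3.4.** Let $\beta=0$, and let $S_0$ maximize $J(S)=\int_0^1(S/e)^{1/(n+1)}dx$ on $\mathscr S$. Then Problem I has the unique solution

$$a_0=(S_0/e)^{1/(n+1)}/J(S_0),\qquad\text{with}\quad \eta^*=J(S_0)^{-(n+1)} .$$

In particular, $ea_0^{n+1}$ is continuous and non-increasing.

*Proof.* Theorem 3.3, (2.2) and Fatou's lemma give

$$1/\eta(a)=\sup_{S\in\mathscr S}\int_0^1\frac{S}{ea^n}dx .$$

By (2.3) this is at least $J(S_0)^{n+1}$, and it is larger unless $a=a_0$.

For $S\in\mathscr S$ and $s>0$, convexity of $\mathscr S$ gives $J(S_0+sS)\le(1+s)^{1/(n+1)}J(S_0)$. Subtract $J(S_0)$, divide by $s$ and let $s\to0$. By Fatou's lemma,

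$$\int_0^1S\,e^{-1/(n+1)}S_0^{-n/(n+1)}dx\le J(S_0).$$

This says that $\int S/(ea_0^n)\,dx\le J(S_0)^{n+1}$, so $a_0$ attains the bound. ∎

For $\beta=0$ we call a column *universal* for $T$ if $\lambda(a,\delta_t)\ge\Lambda(\delta_t)$ for all $t\in T$. By Theorem 3.3 it then carries every load on $T$ that any column of unit volume can carry. Since $\lambda$ is homogeneous of degree $n$ in $a$, Problem I takes the following form.

**Problem Ia.** Determine the universal column of least volume.

Its solution is $Wa_0$, and its volume is $W=(\eta^*)^{-1/n}$.

## 4. EXPLICIT RESULTS AND DISCUSSION

From now on $e=1$, and $C$ denotes positive constants depending only on $n$.

Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{-1/(n+2)}$, and put

$$\gamma_n=\tfrac14(n+2)^2j_1^2,\qquad c_n=(K_n/\gamma_n)^{1/n}.$$

By the product formula for Bessel functions [15, §15.41],

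$$Y(u)=\prod_{k\ge1}\big(1-u^{n+2}j_1^2/j_k^2\big)\tag{4.1}$$

is a multiple of $\sqrt u\,J_{-1/(n+2)}(j_1u^{(n+2)/2})$. It is the fundamental mode of

$$Y''+\gamma_nu^nY=0,\qquad Y'(0)=Y(1)=0 .$$

Consequently the hyperbola $h(x)=c_n/x$ has the mode $M=Y(x/t)$ under a force at $t$, and its buckling load is exactly $K_nt^{-n-2}$ for every $t$. It would be universal for all loads, but its volume is infinite.

**Theorem 4.1.** Let $e=1$, $\beta=0$, $T=[\varepsilon,1]$ and $L=\ln(1/\varepsilon)$. Then:

(i) for all $0<\varepsilon\le1$,

$$c_nL+2^{-1/n}\le W\le c_nL+\kappa_n^{1/n};\tag{4.2}$$

(ii) as $\varepsilon\to0$, the solution of Problem I satisfies

$$\int_0^\varepsilon a_0\,dx+\int_\varepsilon^1\Big|a_0-\frac1{Lx}\Big|dx=O(L^{-1/2});$$

(iii) $W-c_nL$ tends to a limit $d_n$ as $\varepsilon\to0$.

*Proof. The upper bound.* We show that

$$\hat a=\kappa_n^{1/n}/\varepsilon\ \text{ on }[0,\varepsilon],\qquad \hat a=c_n/x\ \text{ on }(\varepsilon,1]\tag{4.3}$$

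is universal. For $t=\varepsilon$ the required inequality is Euler's formula.

For $t>\varepsilon$ put $P=K_nt^{-n-2}$ and $z=(\varepsilon/t)^{n+2}$. Let $M=Y(x/t)$ on $[\varepsilon,t]$, and extend it continuously to $[0,\varepsilon]$ as a multiple of $\cos(\pi\sqrt z\,x/2\varepsilon)$. On both intervals $M''=-PM/\hat a^n$. The product formula for the cosine and (4.1) give

$$-\frac{\varepsilon M'(\varepsilon-)}{M(\varepsilon)}=\sum_{k\ge1}\frac{2z}{(2k-1)^2-z}\le\frac{\pi^2}4\frac z{1-z},$$

$$-\frac{\varepsilon M'(\varepsilon+)}{M(\varepsilon)}=(n+2)\sum_{k\ge1}\frac{zj_1^2}{j_k^2-zj_1^2}\ge(n+2)\frac z{1-z}.$$

Since $\pi^2/4<n+2$, the function $\theta=-M'/P$ jumps upwards at $\varepsilon$. Lemma 2.1 gives $\lambda(\hat a,\delta_t)\ge P$.

*The lower bound.* Let $a=Wa_0$ and $B=a/h$. Introduce the probability density

$$w(u)=u^nY(u)^2\Big/\int_0^1s^nY(s)^2ds .$$

Using $Y(x/t)$ as a trial function in (2.2), together with $\int Y'^2du=\gamma_n\int u^nY^2du$, we obtain the first of the inequalities

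$$\int_0^1w(u)B(tu)^{-n}du\le1,\qquad \int_0^1w(u)B(tu)\,du\ge1\qquad(\varepsilon\le t\le1).\tag{4.4}$$

The second follows from the first by Jensen's inequality.

Let $F(u)=\int_0^uw\,ds$, with $F=1$ for $u>1$, and put $\omega(x)=F(x/\varepsilon)-F(x)$. For any $\Phi\ge0$,

$$\int_\varepsilon^1\frac{dt}t\int_0^1w(u)\Phi(tu)\,du=\int_0^1\omega\,\Phi\,\frac{dx}x.\tag{4.5}$$

Taking $\Phi=B$ gives $\int\omega a\,dx\ge c_nL$. The remaining volume is

$$\int_0^1(1-\omega)a\,dx=\int_0^1aF\,dx+\int_0^1\varepsilon a(\varepsilon u)\,(1-F(u))\,du.\tag{4.6}$$

The trial function $M_K$ for $t=1$ gives $\int a_K^{n+1}a^{-n}dx\le1$. Hence, by Hölder's inequality,

$$s:=\int_0^1a_KF\,dx\le\int_0^1a_KF^{n/(n+1)}dx\le\Big(\int_0^1aF\,dx\Big)^{n/(n+1)}.$$

By (2.5), the same argument applies to $\varepsilon a(\varepsilon u)$ with $1-F$ in place of $F$. Thus (4.6) is at least $s^{1+1/n}+(1-s)^{1+1/n}\ge2^{-1/n}$. This proves (i).

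*The shape.* Put

$$\Psi(B)=B-1+\frac{B^{-n}-1}n\ \ge\ B-1-\ln B\ \ge\ (\sqrt B-1)^2 .$$

We have $\int\omega\,dx/x=L$ and $\int B\,dx/x=W/c_n$. From (4.2), (4.4) and (4.5),

$$\int_0^1\omega\,\Psi(B)\frac{dx}x\le\frac W{c_n}-L\le C,\qquad \int_0^1(1-\omega)B\frac{dx}x\le C.\tag{4.7}$$

Schwarz's inequality now gives $\int\omega|B-1|\,dx/x=O(L^{1/2})$.

Let $\chi$ be the indicator function of $[\varepsilon,1]$. Then $\int|\omega-\chi|\,dx/x\le2\int_0^1F\,du/u<\infty$. Combining these estimates, we find $\int|B-\chi|\,dx/x=O(L^{1/2})$. Since $B/x=(W/c_n)a_0$ and $W/c_n=L+O(1)$, statement (ii) follows.

*The limit.* We cut the column where it is close to $h$ and insert a further piece of $h$.

By (4.5) and (4.7), for small $\varepsilon$ some $t_0\in[2\varepsilon,1]$ satisfies $\int w(u)\Psi(B(t_0u))\,du\le C/L$. Put $x_0=t_0/2$. On $[0,\tfrac12]$ we have $w(u)\ge u^n/C$. Moreover, for every $s>0$, the quantity $|B^{-n}-1|+|B-1|-s$ is bounded above by a multiple of $\Psi(B)$. Therefore

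$$r:=\int_0^1u^n\big(|B(x_0u)^{-n}-1|+|B(x_0u)-1|\big)du\to0\quad\text{as }\varepsilon\to0 .$$

In particular, $\int_{x_0/2}^{x_0}a\,dx\le C$.

In (2.2) with $\mu=\delta_t$ it suffices to use functions $M$ that are non-negative, non-increasing and concave on $[0,t]$. Indeed, replacing $f$ by the increasing rearrangement of $|f|$ on $(0,t)$ does not decrease $|M|$ anywhere. Any $M$ with these three properties on $[0,x_0]$ lies between $M(0)(1-x/x_0)$ and $M(0)$. Hence

$$\int_0^{x_0}M^2|a^{-n}-h^{-n}|\,dx\le Cr\int_{x_0/2}^{x_0}M^2h^{-n}dx .$$

Let $g=1+C'r$ on $[x_0/2,x_0]$ and $g=1$ elsewhere. For a suitable $C'$ depending only on $n$, and for small $r$, all such $M$ satisfy

$$\int_0^{x_0}\frac{M^2}{(ga)^n}dx\le\int_0^{x_0}\frac{M^2}{h^n}dx,\qquad \int_0^{x_0}\frac{M^2}{(gh)^n}dx\le\int_0^{x_0}\frac{M^2}{a^n}dx.\tag{4.8}$$

For $0<\sigma\le\frac12$ define a new column to be $(ga)_\sigma$ on $(0,\sigma x_0)$, $gh$ on $(\sigma x_0,x_0)$, and $a$ on $(x_0,1)$. We check that it is universal for $[\sigma\varepsilon,1]$.

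- If $\sigma\varepsilon\le t\le\sigma x_0$, the required inequality follows from (2.5) and $g\ge1$.
- If $\sigma x_0<t\le x_0$, we use the first inequality in (4.8), rescaled, and the identity $h_\sigma=h$. The new column is then at least as strong as $gh$, and hence as $h$.
- If $t>x_0$, the same replacement followed by the second inequality in (4.8) shows that it is at least as strong as $a$.

Its volume is at most $W+c_n\ln(1/\sigma)+Cr$. Thus $D(\varepsilon)=W-c_nL$ satisfies $D(\sigma\varepsilon)\le D(\varepsilon)+Cr$. Letting first $\sigma\to0$ and then $\varepsilon\to0$, we obtain $\limsup D\le\liminf D$. This proves (iii). ∎

We now restore the elastic support and the maximum thickness constraint of [9].

**Theorem 4.2.** Let $e=1$, $0\le\beta\le1$, $1\le a_{\max}\le\infty$ and $0\le\varepsilon\le1$. In Problem I admit all loads on $[\varepsilon,1]\cap(0,1]$, and impose $a\le a_{\max}$ both on the design and on the columns defining $\Lambda$. If

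$$\ell=\max\{\varepsilon,\ \beta^{1/(n+1)},\ 1/a_{\max}\}>0,$$

then

$$\big|(\eta^*)^{-1/n}-c_n\ln(1/\ell)\big|\le C .$$

*Proof.* Write $\lambda^0$ for the buckling load under rigid clamping. By (2.2) and Schwarz's inequality,

$$\frac1{\lambda^0(a,\mu)}\le\frac1{\lambda(a,\mu)}\le\frac1{\lambda^0(a,\mu)}+\beta\int_0^1N\,dx.\tag{4.9}$$

Normalize a load by $\Lambda(\mu)=1$. A constant trial function in (2.1) shows that $\beta\int N\,dx\le1$. Split $\mu$ into its parts $\mu_1$ on $(0,\ell)$ and $\mu_2$ on $[\ell,1]$, with axial forces $N_1$ and $N_2$. Let $\hat a$ be the column (4.3) with $\ell$ in place of $\varepsilon$. Whenever $\theta(0)=0$,

$$\int_0^1N_2\theta^2dx\le\int_0^1\hat a^n\theta'^2dx,\qquad \int_0^1N_1\theta^2dx\le\ell^{-n}\int_0^\ell\theta'^2dx.\tag{4.10}$$

The first inequality holds because $\hat a$ is universal for $[\ell,1]$. For the second there are three cases.

- If $\ell=\varepsilon$, then $\mu_1=0$.
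- If $\ell=1/a_{\max}$, the rigidly clamped column of constant area $1/\ell$ dominates every competitor, and so it carries $\mu_1$.
- If $\ell^{n+1}=\beta$, we use $\int N_1dx\le1/\beta$ and the bound $\theta^2\le\ell\int_0^\ell\theta'^2dx$ on $[0,\ell]$.

Let $\tilde a$ equal $(\kappa_n+1)^{1/n}/\ell$ on $[0,\ell]$ and $c_n/x$ above. Adding the inequalities (4.10), as in Southwell's theorem [13], gives $\lambda^0(\tilde a,\mu)\ge1$. The volume of $\tilde a$ is $V=(\kappa_n+1)^{1/n}+c_n\ln(1/\ell)$.

Since $u^n\le1$, we have $\gamma_n\ge\pi^2/4$ and so $c_n^n\le\kappa_n$. Hence $\tilde a/V\le1/\ell\le a_{\max}$, and this design is admissible. By (4.9), $1/\lambda(\tilde a/V,\mu)\le V^n+1$. Therefore $(\eta^*)^{-1/n}\le V+1$.

For the opposite bound we may assume $\ell<\frac12$. If $2\ell\le t\le1$, the column $(a_K)_t$, extended by zero, is a competitor, because $a_K\le\frac32$. By (4.9),

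$$1/\Lambda(\delta_t)\le K_n^{-1}t^{n+2}\big(1+K_n(\ell/t)^{n+1}\big).$$

For any admissible $a$, the argument leading to (4.4) gives

$$\int_0^1w(u)\,tu\,a(tu)\,du\ge\Big(\frac{t^{n+2}\lambda^0(a,\delta_t)}{\gamma_n}\Big)^{1/n}\ge c_n\,\eta(a)^{1/n}\big(1-K_n(\ell/t)^{n+1}\big).$$

Integrate with respect to $dt/t$ over $[2\ell,1]$. By (4.5), with $2\ell$ in place of $\varepsilon$, the left side contributes at most $1$. Hence $\eta(a)^{-1/n}\ge c_n(\ln(1/\ell)-\ln2-K_n)$. ∎

We turn to Problem II. We use the continuous form of the FKG inequality [16, 17]: if a probability density $p$ on a cube satisfies

$$p(\xi\vee\xi')\,p(\xi\wedge\xi')\ge p(\xi)\,p(\xi'),$$

then any two bounded, coordinatewise non-decreasing functions have non-negative covariance. Here $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Theorem 4.3.** Let $e=1$ and $\beta=0$. For every non-increasing column $a$ and every load $\mu$,

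$$\frac{\lambda(a,\mu)}{\lambda(1,\mu)}\ge\frac{\lambda(a,\delta_1)}{\lambda(1,\delta_1)}.\tag{4.11}$$

Consequently $a_K$ is the unique solution of Problem II, and its guaranteed gain is $\kappa_n$.

*Proof.* By monotone convergence in (2.2), we may assume that $a$ is bounded away from zero. The positive operator $HH^*$ on $L^2(N\,dx)$ then has the bounded kernel $\int_0^{\min(x,x')}a^{-n}dy$. For $k\ge2$ the trace of its $k$th power is

$$Z_k(a,\mu)=\int_\Omega\ \prod_{i=1}^kN(x_i)\ \prod_{i=1}^ka(y_i)^{-n}\,dx\,dy .$$

Here $\Omega\subset[0,1]^{2k}$ is defined by $y_i\le x_i$ and $y_i\le x_{i+1}$, with $x_{k+1}=x_1$.

The set $\Omega$ is closed under $\vee$ and $\wedge$, so the FKG inequality applies to the uniform density on it. The first product is non-increasing and the second is non-decreasing. Therefore

$$Z_k(a,\mu)\,Z_k(1,\delta_1)\le Z_k(1,\mu)\,Z_k(a,\delta_1).$$

Since $Z_k^{1/k}\to1/\lambda$ as $k\to\infty$, we obtain (4.11).

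Thus $a_K$ gains at least $\kappa_n$ under every load. Any other member of $\mathscr A$ gains less than $\kappa_n$ under $\delta_1$. ∎

The constants for the usual cross sections are as follows.

| $n$ | $K_n$ | $\kappa_n$ | $c_n$ | $2^{-1/n}$ | $\kappa_n^{1/n}$ |
|---|---|---|---|---|---|
| 1 | $3$ | 1.216 | 0.383 | 0.500 | 1.216 |
| 2 | $\pi^2/3$ | 1.333 | 0.452 | 0.707 | 1.155 |
| 3 | $125/36$ | 1.407 | 0.503 | 0.794 | 1.121 |

The limit $d_n$ lies between the last two entries of its row; we have not evaluated it. We add three observations.

(1) The two standards of comparison call for very different designs. Let $n=2$, $\beta=0$ and $\varepsilon=0.1$. The explicit shape (4.3), scaled to unit volume, secures more than 20% of the optimal load for every distribution, and no shape secures 33%. The uniform column secures 0.75%, and $a_K$ secures less than 1.4%.

(2) If the clamping is rigid and neither the thickness nor the position of the load is restricted, Theorem 4.1 shows that no positive fraction can be guaranteed. Any flexibility of the support changes this. By Theorem 4.2, $\eta^*\sim[c_n\ln(1/\beta)/(n+1)]^{-n}$ as $\beta\to0$.

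(3) For homogeneous, rigidly clamped columns without thickness constraints, the end load is the one that rewards optimization least. Keller's factor $4/3$ is thus the smallest optimal gain over all loads when $n=2$, and a single shape delivers at least that gain under all of them.

Finally, Theorems 3.2 and 4.3 together with (2.5) give an isoperimetric inequality. For $e=1$, $\beta=0$, no thickness constraints and every load $\mu$,

$$\kappa_n\,\lambda(1,\mu)\ \le\ \Lambda(\mu)\ \le\ K_n\Big/\int t^{n+2}d\mu(t).\tag{4.12}$$

The lower bound is attained by the end load. The upper bound is attained by every single force, and by every load when $n=1$. In the notation of [9] its denominator is $p+\int_0^1t^{n+2}q_0(t)\,dt$. The bound given there requires the optimal mode to be computed for each load when $n>1$, whereas the upper bound in (4.12) requires only one moment of the load.
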